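# Differentially Private Rank Tests When the Groups Have Different Curators

Claude

*Autonomous unpublished manuscript*

## Abstract

The private Mann-Whitney test needs no bound on the range or precision of the data, but it needs one curator who can rank both groups together. We ask what happens when each group has its own curator and their whole conversation must be $\epsilon$-differentially private. On an ordered domain of $N$ values, we estimate the Mann-Whitney statistic of arbitrary databases with error that grows only as $\log\log N$. The resulting one-sided test detects an effect of size $\gamma$ with $\Theta(1/\gamma^2+\log\log N/(\gamma\epsilon))$ rows when $\log\log N\ge\log^2(1/\gamma)$, and no protocol does better. For a fixed effect size and a fixed number $r$ of rounds, the optimal number of rows is $\Theta((\log N)^{1/r}/\epsilon)$. Deciding only *whether* the groups differ is much cheaper: it takes $(\log^*N)^{\Theta(1)}/\epsilon$ rows and one short message from each curator. Neither problem can be solved with a sample size independent of the domain.

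## 1 Introduction

A clinic has measured a biomarker in its patients, and a registry has measured it in healthy volunteers. Neither may show its records to the other. They would like to know whether the two groups differ and, if so, which has the higher values.

If one curator held all the records, the private Mann-Whitney test of Couch et al. [1] would apply. One of their arguments for ranks is that a rank statistic has bounded sensitivity whatever the range of the data. But ranks are defined relative to the pooled sample, and here nobody holds that sample.

The obvious repair is for each curator to publish private quantiles. Under pure privacy, even a median requires $\Omega(\log N/\epsilon)$ rows on a domain of size $N$, by the standard packing argument. A test, however, does not have to reveal where the data lie. We determine how much dependence on the domain it really needs.

### 1.1 Our contributions

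For a fixed effect size, the numbers of rows needed are as follows.

| | Do the groups differ? | Which is larger? |
|---|---|---|
| One curator | $\Theta(1/\epsilon)$ | $\Theta(1/\epsilon)$ |
| Two curators | $(\log^*N)^{\Theta(1)}/\epsilon$ | $\Theta(\log\log N/\epsilon)$ |
| Two curators, $r$ rounds ($r$ fixed) | $(\log^*N)^{\Theta(1)}/\epsilon$ | $\Theta((\log N)^{1/r}/\epsilon)$ |

**Computing the statistic.** We estimate the normalized Mann-Whitney statistic of any two databases to within $\gamma$, using $O((\log\log N+\log^2(1/\gamma))/(\gamma\epsilon))$ rows (Theorem 3.1). The curators merge their quantiles without releasing them.

**Which group is larger?** We prove a lower bound that matches this jointly in $N$, $\gamma$ and $\epsilon$ on large domains (Theorem 4.1). We also find the optimal dependence on $N$ for every fixed number of rounds (Theorem 4.3).

**Do the groups differ?** We give a noninteractive test using $(\log^*N)^{2+o(1)}/\epsilon$ rows, and show that every protocol needs $\Omega(\log^*N+\sqrt{\log^*N}/\epsilon)$ (Theorems 5.1 and 5.2). We do not determine the exact exponent.

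The results are theoretical, and the constants are not optimized.

## 2 Background

### 2.1 Hypothesis Testing

The domain is $\mathcal X=\{0,\dots,N-1\}$, where $N=2^d$ and $d\ge2$. We view its elements as $d$-bit strings. Logarithms are base 2, and $\log^*$ is the iterated logarithm. Throughout, $0<\epsilon\le1$ and $0<\gamma\le1/4$.

Let $\kappa(u,v)$ equal $1$, $1/2$ or $0$ according as $u<v$, $u=v$ or $u>v$. For independent $X\sim P$ and $Y\sim Q$, put $\theta(P,Q)=\mathbb E\,\kappa(X,Y)$.

Alice holds $\mathbf x\in\mathcal X^n$ and Bob holds $\mathbf y\in\mathcal X^n$, with $n$ public. We identify a list with its empirical distribution, so the Mann-Whitney statistic is $U=n^2\theta(\mathbf x,\mathbf y)$.

Write $\|P-Q\|$ for the largest difference between the two distribution functions. In either argument, $\kappa$ is an average of two indicators of half-lines. Hence
$$|\theta(P,Q)-\theta(P',Q')|\le\|P-P'\|+\|Q-Q'\|.\tag{1}$$

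For testing, all rows are independent, with law $P$ for Alice and $Q$ for Bob. We consider two problems.

- **One-sided:** $H_0:\theta(P,Q)\le\frac12$ against $H_A:\theta(P,Q)\ge\frac12+\gamma$.
- **Two-sided:** $H_0:P=Q$ against $H_A:|\theta(P,Q)-\frac12|\ge\gamma$.

A test *solves* a problem if it rejects with probability at most $0.05$ throughout $H_0$ and at least $0.8$ throughout $H_A$. A single curator solves both with $O(1/\gamma^2+1/(\gamma\epsilon))$ rows by adding Laplace noise to $U$, as in [1].

### 2.2 Differential Privacy with Two Curators

We use the model of McGregor et al. [2]. The curators exchange messages, using private and public coins. The *transcript* consists of the public coins, the messages and the announced result. An $r$-round protocol has $r$ alternating messages, after which the last receiver announces the result.

**Definition 2.1.** Two distributions are $(\epsilon,\delta)$-*close* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. A protocol is $(\epsilon,\delta)$-*private* if changing one row of $\mathbf x$ or $\mathbf y$ gives $(\epsilon,\delta)$-close transcript distributions. It is $\epsilon$-*private* if this holds with $\delta=0$.

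This guarantee is information-theoretic. Against computationally bounded parties, secure computation could simulate a single curator.

In any protocol, the probability of a transcript is a function of Alice's input times a function of Bob's. If the inputs $i,j$ range over a finite set, we can therefore write
$$\Pr[t\mid i,j]=w_tf_t(i)g_t(j),\tag{2}$$
where $f_t,g_t\ge0$ each have average 1. Averaging over $i,j$ gives $\sum_tw_t=1$. Sums over transcripts include integration over the public coins.

**Lemma 2.2.** In an $\epsilon$-private protocol, changing the law of one curator's i.i.d. rows by $\tau$ in total variation changes each transcript probability by a factor of at most $e^{2\tau\epsilon n}$.

*Proof.* Change the law of one row at a time. As a function of that row, the transcript probability has maximum at most $e^\epsilon$ times its minimum. Its expectation thus changes by a factor of at most $1+\tau(e^\epsilon-1)\le e^{2\tau\epsilon}$. ∎

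### 2.3 Tools

Let $\mathrm{lcp}(u,v)$ be the length of the longest common prefix of two strings, and let $\mathrm{cmp}(u,v)=(\mathrm{lcp}(u,v),\kappa(u,v))$. We use five published results.

**T1** [7, 8]. Two parties can compute $\mathrm{cmp}$ of their $d$-bit strings with error probability $\eta\le1/2$, using public coins and $O(\log(d/\eta))$ bits in every execution.

**T2** [9]. Deciding whether $u<v$ with error at most $1/3$ in $r$ rounds requires $\Omega(d^{1/r}/r^2)$ bits, even with public coins.

**T3** (M. Riesz, with the constant from [10]). For finitely supported sequences, $p\ge2$ and $1/p+1/p'=1$,
$$\Big|\sum_{i\ne j}\frac{f(i)g(j)}{j-i}\Big|\le\pi\cot\Big(\frac\pi{2p}\Big)\|f\|_{p'}\|g\|_p\le2p\,\|f\|_{p'}\|g\|_p.$$

**T4** ([11], as stated in [16]). Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{s+1}(x)=2^{\mathrm{twr}_s(x)}$. Suppose $h>s\ge2$, $q\ge2$ and $N\ge\mathrm{twr}_s(3hq\log q)$. Every $q$-coloring of the $s$-subsets of $\mathcal X$ is constant on the $s$-subsets of some set of size $h$.

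**T5** [12]. For $\beta,\delta\in(0,1/2)$, there is an $(\epsilon,\delta)$-private single-curator algorithm that, with probability at least $1-\beta$, returns a point between the minimum and maximum of its input. It needs $O(\epsilon^{-1}\log^*N\cdot\log^2(\log^*N/(\beta\delta)))$ rows.

### 2.4 Related Work

Purely private summaries of a distribution [4, 5] give estimates of $U$ with error linear in $\log N$. Bell et al. [6] estimate the same statistic in the local model and with secure computation.

The closest work is that of Haghifam et al. [3]. In deciding privately whether two datasets should be combined, they build a private greater-than protocol from hashed prefixes. It compares two blocks of records that are promised to be strictly ordered. The idea of privatizing greater-than to improve the dependence on the domain is theirs, and we claim no novelty for ordering separated samples with unlimited rounds. Their protocol uses the fact that ordered blocks share at most one prefix of each length. This fails for overlapping samples, which are the usual case in a rank test.

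Several of our ingredients also have earlier sources.

- Selecting a prefix length, and selecting among few candidates with positive score, come from Beimel et al. [13]. Masking a small failure probability with uniform output is folklore.
- Perturbing slice boundaries with tree noise is due to Imola et al. [4]. Their pure guarantee needs $n$ of order at least $k^2\log N$ for $k$ slices, which Lemma 3.3 avoids.
- The local search in our merging step is the blind trie search of [14].
- The Hilbert kernel is a known witness against greater-than [15], and Ramsey arguments for privacy appear in [16].
- Section 5.1 uses the idea of replicable quantiles [17], the passage from privacy to replicability [18, 19], and subsample-and-aggregate [20].

## 3 Computing the Statistic

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $k=2^\ell\ge2$ and $0<\beta<1/2$, and suppose
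$$n\ge\frac{Ck}{\epsilon}\big(\log\log N+\log k\cdot\log(k/\beta)\big).$$
Then an $\epsilon$-private protocol outputs $\tilde\theta$ such that, for all $\mathbf x,\mathbf y$, we have $|\tilde\theta-U/n^2|\le4/k$ with probability at least $1-\beta$.

Each curator cuts the sorted data into $k$ slices and gives each slice to a simulated *agent*, which secretly chooses a representative point. An agent needs a number of rows proportional to the number of bits it speaks. We therefore merge the two lists of representatives in a way that lets every agent speak very little.

### 3.1 Private agents

A *cell* is the set of strings with a given prefix. Let $z(I)$ be the first point of the upper half of the cell $I$, or its only point if $|I|=1$. For a multiset $S$, define
$$q(S,I)=\Big[\min\big\{|S\cap I|-|S\setminus I|,\ \#\{s\in S:s\le z(I)\},\ \#\{s\in S:s\ge z(I)\}\big\}\Big]_+.$$
A *query* is a function $\mathcal X\to\{0,1\}$. Put $\lambda=\epsilon/24$.

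> **Algorithm Agent** (input: a multiset $S$ and a bit limit $c$)
>
> 1. Secretly choose a cell $I$ with weight $e^{\lambda q(S,I)}-1$, or choose *blank* with weight $(d+1)2^c$.
> 2. If a cell was chosen, call $z(I)$ the *pivot*, and answer each query by evaluating it at the pivot.
> 3. If blank was chosen, answer each query with a fresh fair coin.

**Lemma 3.2.**

(i) Fix at most $c$ queries and their answers. The probability $L(S)$ of those answers changes by a factor of at most $e^{2\lambda}$ when a point is inserted into $S$.

(ii) Any pivot lies in $[\min S,\max S]$. The agent is blank with probability at most $(d+1)2^ce^{-\lambda|S|/5}$.

See Appendix A.1 for the proof.

### 3.2 Private slices

Inserting one row can change every slice, so we randomize the boundaries. For $s=0,\dots,\ell-1$, partition $\{1,\dots,k\}$ into consecutive *blocks* of length $2^s$. Put $\mu=\epsilon/(4\ell)$.

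> **Algorithm Slice** (input: a multiset of rows)
>
> 1. For each block $J$, secretly draw an independent integer $\xi_J$ with probability proportional to $e^{-\mu|\xi_J|}$.
> 2. Set $\rho_i=\lfloor in/k\rfloor+\sum_{J\ni i}\xi_J$ for $i=1,\dots,k$.
> 3. Sort the rows. Put the row in position $v$ into $S_i$, where $i$ is the first index with $\rho_i\ge v$. Discard the row if there is no such index.

Here $n$ is a fixed parameter, even if the input has a different size. The slices are defined even when the boundaries are out of order.

**Lemma 3.3.** Suppose the positive functions $L_1,\dots,L_k$ each change by a factor of at most $e^{2\lambda}$ under one insertion. Then $\mathbb E_\xi\prod_iL_i(S_i)$ changes by a factor of at most $e^\epsilon$ when one input row is replaced.

See Appendix A.2 for the proof.

### 3.3 Merging with three comparisons per agent

Suppose $2k$ agents hold sorted lists $a_1\le\dots\le a_k$ and $b_1\le\dots\le b_k$, one string each. Ordinary merging may compare one string many times. Common prefixes let us avoid this.

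> **Algorithm Merge**
>
> 1. Adjacent agents within each list publicly compute $\mathrm{cmp}$ using T1.
> 2. Each agent $u$ names an agent $\nu(u)$ in the other list whose string has the longest common prefix with its own.
> 3. On each cycle of the map $\nu$, the first agent $u$ in a fixed ordering computes $\mathrm{cmp}(u,\nu(u))$ with $\nu(u)$, using T1.

**Lemma 3.4.** Suppose all comparisons are correct. Then an agent can perform step 2 from its own string and the results of step 1. Moreover, the transcript determines $\kappa(a_i,b_j)$ for all $i,j$.

*Proof.* In a sorted list, the lcp of two entries is the minimum of the adjacent lcps between them. Step 1 therefore determines $\mathrm{cmp}$ for all pairs within each list.

For step 2, agent $u$ keeps a range of indices in the other list, initially the whole list. Let $s$ be the length of the prefix common to the range. If $s=d$, it names the first index. Otherwise the range splits, at the unique adjacent pair with lcp equal to $s$, into strings with next bit 0 and strings with next bit 1. The agent keeps the part that agrees with its own bit $s+1$, and repeats.

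The range always contains a maximizer. If $u$ disagrees with the common prefix, then all strings in the range have the same lcp with $u$. Otherwise those kept have lcp greater than $s$, and those dropped have lcp exactly $s$.

Call $u$ *resolved* if the transcript determines $\mathrm{cmp}(u,w)$ for every $w$ in the other list. We claim that knowing $\mathrm{cmp}(u,v)$ for $v=\nu(u)$ resolves $u$. Put $s=\mathrm{lcp}(u,v)$.

- If $\mathrm{lcp}(v,w)<s$, then $\mathrm{cmp}(u,w)=\mathrm{cmp}(v,w)$.
- Otherwise $\mathrm{lcp}(u,w)\ge s$, with equality by the choice of $v$. Either all three strings are equal, or $v$ and $w$ first differ from $u$ at the same bit. In both cases $\mathrm{cmp}(u,w)=\mathrm{cmp}(u,v)$.

So step 3 resolves one agent on each cycle. The claim also shows that $u$ is resolved whenever $\nu(u)$ is. Iterating $\nu$ from any agent reaches an agent chosen in step 3, so all agents are resolved. ∎

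If the results of step 1 are inconsistent, an agent names index 1 in step 2. The cycles of any map are disjoint. Thus in *every* execution, each agent takes part in at most three comparisons and names one $\ell$-bit index. Run T1 with $\eta=\beta/(9k)$. Each agent then speaks at most
$$c=O(\log d+\log(k/\beta))$$
bits. Each bit answers a query determined by the preceding transcript.

### 3.4 A Differentially Private Algorithm

> **Algorithm $\widetilde{\mathsf{MW2}}_{\rm stat}$**
>
> 1. Each curator runs Slice and gives each slice to an Agent with bit limit $c$.
> 2. The agents run Merge on their pivots.
> 3. Output $\tilde\theta=k^{-2}\sum_{i,j}\kappa(a_i,b_j)$ as determined by the transcript, or $1/2$ if the transcript is inconsistent.

*Proof of Theorem 3.1.* Fix a transcript. Given the public coins and the slices, its probability is a product of $2k$ factors, one per agent, each satisfying Lemma 3.2(i). Applying Lemma 3.3 to the curator whose row changes proves privacy.

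For accuracy, let $m=n/k$, which we may assume is at least 8. With $w=e^{-\mu/2}$, summing geometric series gives
$$\mathbb E\,e^{\pm\mu\xi_J/2}=\frac{(1+w)^2}{1+w+w^2}\le\frac43.$$
Each boundary contains $\ell$ noise terms. By Markov's inequality, its noise exceeds $m/8$ in absolute value with probability at most $2(4/3)^\ell e^{-\mu m/16}$. Hence both curators have $|\rho_i-im|\le m/4$ for all $i$, except with probability $4k^2e^{-\epsilon m/(64\ell)}$.

On this event every slice has at least $m/2$ rows. By Lemma 3.2(ii), some agent is blank with probability at most $2k(d+1)2^ce^{-\epsilon m/240}$. For large $C$, both failure probabilities are at most $\beta/3$. There are at most $3k$ comparisons, which contribute another $\beta/3$.

Suppose none of these failures occurs. The pivots are sorted, so $\tilde\theta=\theta(\mathbf a,\mathbf b)$ by Lemma 3.4. If exactly $i$ of Alice's pivots are at most $z$, then all rows before slice $i$ are at most $z$, and all rows after slice $i+1$ exceed $z$. The number of her rows that are at most $z$ is therefore within $5m/4$ of $im$. Thus $\|\mathbf a-\mathbf x\|\le2/k$, and likewise $\|\mathbf b-\mathbf y\|\le2/k$. Now apply (1). ∎

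In particular, if $\log\log N+\log^2n=o(\epsilon\sqrt n)$, the error can be made $o(n^{-1/2})$ in probability. This is below the usual sampling error of $U/n^2$.

**Many groups.** With $g$ groups of size $n$, the centered rank sum of group $i$ is $n^2\sum_{j\ne i}(\theta(\mathbf x^{(j)},\mathbf x^{(i)})-\frac12)$. Running the protocol for each pair with budget $\epsilon/(g-1)$ therefore estimates the rank sums used by both Kruskal-Wallis statistics of [1].

## 4 Which Group Is Larger?

### 4.1 Unlimited interaction

**Theorem 4.1.** The least $n$ for which an $\epsilon$-private protocol solves the one-sided problem is
$$\Omega\Big(\frac1{\gamma^2}+\frac{\log(2+\gamma\log N)}{\gamma\epsilon}\Big)\qquad\text{and}\qquad O\Big(\frac1{\gamma^2}+\frac{\log\log N+\log^2(1/\gamma)}{\gamma\epsilon}\Big).$$
In particular, it is $\Theta(1/\gamma^2+\log\log N/(\gamma\epsilon))$ whenever $\log^2(1/\gamma)\le\max\{\log\log N,\epsilon/\gamma\}$.

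The lower bound uses the following lemma, proved in Appendix A.3. Its bound is exponential in one curator's privacy loss but only linear in the other's. This asymmetry gives the correct dependence on $\gamma$.

**Lemma 4.2.** Consider a protocol with inputs $i,j\in\{1,\dots,M\}$, where $M\ge2$, and rejection probability $\phi(i,j)$. Suppose any change of $i$ gives $(A,\delta)$-close transcripts, and any change of $j$ gives $(B,\delta)$-close transcripts. If $\phi(i,j)-\phi(j,i)\ge\eta$ whenever $i<j$, then
$$\eta\le2\delta+\frac{11(A+2)e^B}{\ln M}.$$

*Proof of Theorem 4.1.* For the upper bound, apply Theorem 3.1 with $\beta=0.02$ and $20/\gamma\le k<40/\gamma$, and reject if $\tilde\theta>\frac12+\frac\gamma2$. By the bounded differences inequality, $O(1/\gamma^2)$ rows give $|U/n^2-\theta(P,Q)|\le\gamma/4$ with probability at least $0.98$. Both error probabilities are then at most $0.04$.

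For the lower bound, write $[u]$ for the point mass at $u$. For $1\le i,j\le N-2$, let
$$P_i=[i],\qquad Q_j=2\gamma[j]+(\tfrac12-\gamma)\big([0]+[N-1]\big).$$
Then $\theta(P_i,Q_j)=\frac12+\gamma\,\mathrm{sign}(j-i)$. Given $i$ and $j$, let the curators draw their own rows from these laws and run the test.

Lemma 4.2 applies with $\eta=3/4$, $\delta=0$, $A=\epsilon n$ and, by Lemma 2.2, $B=4\gamma\epsilon n$. Put $s=\gamma\epsilon n$. Since $\ln(N-2)\ge d/3$, we obtain
$$\gamma d/44\le(s+2\gamma)e^{4s}\le e^{5s}.$$
Comparing $(P_1,Q_1)$ with $(P_1,Q_2)$ also gives $e^{4s}\ge0.8/0.05$. Together these imply $s=\Omega(\log(2+\gamma d))$.

Finally, take $P=[1]$ and $Q$ supported on $\{0,2\}$. The test must then distinguish a fair coin from one with bias $\gamma$, which requires $\Omega(1/\gamma^2)$ rows. ∎

**Normal data.** Assuming normality does not restore independence of the range. On real-valued data, take $P_i=Q_i=\mathcal N(i,1)$ and $A=B=\epsilon n$, and let $M\to\infty$ in Lemma 4.2. For every $n$, this rules out an $\epsilon$-private one-sided test for all pairs of unit-variance normal laws whose means differ by at least 1.

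### 4.2 Few rounds

**Theorem 4.3.** Fix $\gamma$ and $r\ge1$. The least $n$ for which an $r$-round $\epsilon$-private protocol solves the one-sided problem is $\Theta((\log N)^{1/r}/\epsilon)$.

See Appendix A.4 for the proof. With one round, publishing quantiles already has the optimal dependence on $N$. Every additional round improves the exponent.

## 5 Do the Groups Differ?

### 5.1 A Differentially Private Algorithm

Under $H_0$ the curators sample the same distribution, so they can hope to compute *identical* summaries without communicating. They then only need to compare hashes.

**Lemma 5.0.** Fix $\gamma$. For some $m=O((\log^*N)^2(\log\log^*N)^4)$, there is a rule that turns $m$ i.i.d. rows and public coins into a list $Z$ of fixed length, such that for every law $P$ of the rows:

(i) $\|Z-P\|<\gamma/2$ with probability at least $0.99$;

(ii) two independent batches, processed with the same public coins, give different lists with probability at most $1/400$.

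See Appendix A.5 for the proof. We make no claim about the running time of this rule.

> **Algorithm $\widetilde{\mathsf{Same}}$**
>
> 1. Using fresh public coins, choose a uniformly random function $\mathsf h$ from lists to $\{1,\dots,100\}$.
> 2. Each curator forms $b=\lceil40/\epsilon\rceil$ disjoint batches of $m$ rows. Each batch votes for $\mathsf h(Z)$, with the same public coins used for all batches.
> 3. Each curator announces one value, chosen with probability proportional to $\exp(\epsilon\cdot\text{votes}/2)$, counting its own batches' votes.
> 4. Reject if the two values differ.

**Theorem 5.1.** For fixed $\gamma$, Algorithm $\widetilde{\mathsf{Same}}$ is $\epsilon$-private and solves the two-sided problem with $n=O((\log^*N)^2(\log\log^*N)^4/\epsilon)$.

*Proof.* For any public coins, one row affects one vote. Step 3 is therefore an $\epsilon$-private exponential mechanism.

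By Lemma 5.0(ii) and Markov's inequality, three quarters of a curator's lists equal its first list, except with probability $0.01$. In that case the hash of the first list leads by at least $b/2$ votes. It is then announced except with probability $100e^{-\epsilon b/4}<0.005$. So both curators announce the hashes of their first lists, except with probability $0.03$.

Under $H_0$, the rejection probability is at most $0.03+1/400$. Under $H_A$, (1) gives $\|P-Q\|\ge\gamma$, so the first lists differ with probability at least $0.98$. Distinct lists have equal hashes with probability $0.01$. The power is therefore at least $0.94$. ∎

### 5.2 Dependence on the domain is unavoidable

**Theorem 5.2.** Suppose a protocol with any number of rounds solves the two-sided problem.

(i) If it is $(1,\delta)$-private with $\delta\le1/(100n^2)$, then $n\ge(\frac12-o(1))\log^*N$.

(ii) If it is $\epsilon$-private, then also $n=\Omega(\sqrt{\log^*N}/\epsilon)$.

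The proof is in Appendix A.6. By Ramsey's theorem, every test behaves like a rank test on some large subset of the domain. By Lemma 4.2, a private two-curator rank test on a large set barely notices when two adjacent observations exchange places.

Part (i) is nearly tight for approximate privacy. If each curator publishes approximate quantiles using T5, both problems are solved with $O(\log^*N\cdot(\log\log^*N)^2)$ rows, for fixed $\gamma$, $\epsilon=1$ and $\delta=1/(100n^2)$.

## 6 Conclusion

Private rank tests are independent of the domain only because one curator sees both groups. With separate curators and pure privacy, the dependence on $N$ is $\log N$ for locating a group, $\log\log N$ for ordering the groups or estimating $U$, and a power of $\log^*N$ for detecting a difference. It remains to find that power, which lies between $1/2$ and $2$ in general and between $1$ and $2$ for constant $\epsilon$. We also do not know whether the $\log^2(1/\gamma)$ term in Theorem 4.1 can be removed.

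## A Supplementary Proofs

### A.1 Proof of Lemma 3.2

One insertion or deletion changes $q(S,I)$ by at most 1. A cell with positive score contains a strict majority of $S$. There is at most one such cell for each prefix length, so there are at most $d+1$ in all.

(i) Suppose there are $c'\le c$ queries, and let $E$ be the set of cells whose pivots give the specified answers. Then
$$L(S)=\frac{(d+1)2^{c-c'}+\sum_{I\in E}(e^{\lambda q(S,I)}-1)}{(d+1)2^c+\sum_I(e^{\lambda q(S,I)}-1)}.$$
Numerator and denominator both have the form $W+\Sigma(S)$ with $W\ge d+1$. If $S'$ is obtained from $S$ by one insertion or deletion, then
$$e^{\lambda q(S',I)}-1\le e^\lambda(e^{\lambda q(S,I)}-1)+(e^\lambda-1).$$
Summing over the at most $d+1$ nonzero terms of $\Sigma(S')$ gives
$$W+\Sigma(S')\le W+e^\lambda\Sigma(S)+(d+1)(e^\lambda-1)\le e^\lambda(W+\Sigma(S)).$$
The same holds with $S$ and $S'$ exchanged, which proves (i).

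(ii) A positive score implies $\min S\le z(I)\le\max S$. The probability bound is trivial for empty $S$. Otherwise write $S$ as $s_1\le\dots\le s_m$ and put $j=\lceil m/5\rceil$. Let $I$ be the smallest cell containing $s_j$ and $s_{m+1-j}$.

By minimality, $s_j\le z(I)\le s_{m+1-j}$. Also $|S\setminus I|\le2(j-1)<2m/5$. Hence $q(S,I)\ge m/5$, and the total weight is at least $e^{\lambda m/5}$. ∎

### A.2 Proof of Lemma 3.3

Insert a row at sorted position $u$. Given $\xi$, let $\tau$ be the first index with $\rho_\tau\ge u$. If there is no such index, put $\xi'=\xi$. The slices are then unchanged.

Otherwise, write $\{\tau+1,\dots,k\}$ in a fixed way as a disjoint union of at most $\ell$ blocks. Obtain $\xi'$ by adding 1 to $\xi_J$ for each of these blocks. This raises the boundaries after $\tau$ by one and leaves the others alone.

Neither this shift nor its inverse changes $\tau$, so $\xi\mapsto\xi'$ is a bijection. It changes probabilities by a factor of at most $e^{\ell\mu}$.

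Compare the old data under $\xi$ with the new data under $\xi'$. Consider the old row in position $v$.

- If $v<u$, its position is unchanged and its slice has index at most $\tau$, so it stays there.
- If $u\le v<\rho_\tau$, it stays in slice $\tau$.
- If $v>\rho_\tau$, its position and all boundaries after $\tau$ rise by one. It stays in its slice or remains discarded.

Only the new row and the old row in position $\rho_\tau$ can alter the slices. They cause at most three insertions or deletions in total. The expectation therefore changes by a factor of at most $e^{6\lambda+\ell\mu}=e^{\epsilon/2}$ in either direction. A replacement is a deletion followed by an insertion. ∎

### A.3 Proof of Lemma 4.2

Use the factorization (2). Fix $i,j$, apply closeness to the event $\{t:f_t(i)>e^A\}$, and average over the input that replaces $i$. This gives
$$\sum_tw_t\,(f_t(i)-e^A)_+\,g_t(j)\le\delta.$$
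The analogous bound holds for $g_t$ and $B$.

Put $\hat f_t=\min(f_t,e^A)$ and $\hat g_t=\min(g_t,e^B)$. Let $\hat\phi(i,j)$ be the sum of $w_t\hat f_t(i)\hat g_t(j)$ over rejecting transcripts. Since $fg-\hat f\hat g\le(f-\hat f)g+f(g-\hat g)$, we have $0\le\phi-\hat\phi\le2\delta$.

Take $p=A+2$. Since $\hat f_t\le e^A$ and $\sum_i\hat f_t(i)\le M$,
$$\|\hat f_t\|_{p'}\le e^{A/p}M^{1/p'}\le eM^{1/p'}.$$
Also $\|\hat g_t\|_p\le e^BM^{1/p}$. Applying T3 to each transcript and using $\sum_tw_t=1$,
$$\sum_{i<j}\frac{\hat\phi(i,j)-\hat\phi(j,i)}{j-i}\le2e(A+2)e^BM.$$
Each numerator is at least $\eta-2\delta$, and
$$\sum_{i<j}\frac1{j-i}=M\sum_{s=2}^M\frac1s\ge M\ln\frac{M+1}2\ge\frac M2\ln M.$$
The lemma follows because $4e<11$. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** We first recall how to compare two strings in $r$ rounds. Pad them to $D^r$ bits, where $D=\lceil d^{1/r}\rceil$. The first speaker cuts its string into $D$ pieces and sends a fresh $s$-bit public-coin hash of each. The receiver names the first piece whose hash differs from its own, and sends hashes of the $D$ subpieces of that piece. They continue in this way, declaring a tie if no mismatch is found.

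After $r$ messages, the receiver has located the first differing bit and knows the order. Equal pieces never mismatch, so an error requires a collision on the first unequal piece in some round. This has probability at most $r2^{-s}$.

In Theorem 3.1, replace Merge by all $k^2$ such comparisons, run in parallel. The last receiver announces only the decision, which is post-processing of its agents' answers. For fixed $\gamma$ and $r$, both $k$ and $s$ can be constant, so $c=O(d^{1/r})$. The same proof gives $n=O(d^{1/r}/\epsilon)$.

**Lower bound.** Run the test on $\mathbf x=(u,\dots,u)$ and $\mathbf y=(v,\dots,v)$. It decides whether $u<v$ with error at most $0.2$.

Changing one party's input changes the probability of any transcript prefix by a factor of at most $e^{\epsilon n}$. So, given a prefix, the law $p_u$ of the next message satisfies $p_u\le e^{2\epsilon n}p_0$, where the subscript is the speaker's input.

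We compress each message by rejection sampling. Publicly draw $T=\lceil e^{2\epsilon n}\ln(10r)\rceil$ messages from $p_0$. The speaker accepts each draw $z$ with probability $p_u(z)/(e^{2\epsilon n}p_0(z))$ and sends the index of the first accepted one. That message has law $p_u$, and the probability that none is accepted is at most $1/(10r)$.

The new protocol has $r$ rounds, uses $r\lceil\log T\rceil$ bits, and has error at most $0.3$. By T2, $\epsilon n+1=\Omega(d^{1/r})$. Theorem 4.1 gives $\epsilon n=\Omega(1)$, which completes the proof. ∎

### A.5 Proof of Lemma 5.0

Put $k=\lceil8/\gamma\rceil$, $\zeta=1/2000$, $\epsilon_0=\zeta/\sqrt m$ and $\delta_0=\zeta^2/m$, with $m$ a multiple of $k$. Sort the batch and cut it into $k$ equal parts. Apply T5 to each part, with privacy parameters $(\epsilon_0/k,\delta_0/k)$ and failure probability $1/(200k)$.

This is possible when $\sqrt m\ge C_\gamma\log^*N\cdot\log^2(m\log^*N)$, which holds for some $m$ of the stated order. Let $p_S$ be the law of the resulting list for batch $S$.

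When all $k$ calls succeed, the list is within $1/k$ of the batch. By the Dvoretzky-Kiefer-Wolfowitz inequality, the batch is within $\gamma/4$ of $P$ except with probability $1/200$, provided $C_\gamma$ is large. So a draw from $p_S$ satisfies (i).

Replacing a row changes each part, as a multiset, by at most one replacement. By composition, neighboring batches give $(\epsilon_0,\delta_0)$-close laws $p,q$. At a point where $p\ge q$, comparing both with $\min(p,e^{\epsilon_0}q)$ gives
$$(\sqrt p-\sqrt q)^2\le2(p-e^{\epsilon_0}q)_++2(e^{\epsilon_0/2}-1)^2q.$$
Summing this and its counterpart for $p<q$ yields $\|\sqrt p-\sqrt q\|_2^2\le4\delta_0+\epsilon_0^2$.

Now apply the Efron-Stein inequality to each coordinate of $\sqrt{p_S}$. For independent batches $S,S'$,
$$\mathbb E\|\sqrt{p_S}-\sqrt{p_{S'}}\|_2^2\le m(4\delta_0+\epsilon_0^2)=5\zeta^2.$$
By Cauchy-Schwarz, the expected total variation distance between $p_S$ and $p_{S'}$ is at most $\sqrt5\,\zeta$.

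Finally, let the public coins be i.i.d. uniform pairs $(z_s,u_s)\in\mathcal X^k\times[0,1]$. Let $Z$ be the first $z_s$ with $u_s\le p_S(z_s)$. Then $Z$ has law $p_S$. Two batches give different lists only if the first pair accepted by either is not accepted by both, which has probability at most twice their total variation distance. Since $2\sqrt5\,\zeta<1/400$, this proves (ii). ∎

### A.6 Proof of Theorem 5.2

**Lemma A.1.** There is a constant $C_0$ such that the following holds whenever $\log^*N\ge2m+\log^*m+C_0$. Suppose a protocol takes $m$-subsets $S,T\subseteq\mathcal X$ as inputs. Suppose it is $(1,\delta)$-private under replacement of one element, with $\delta\le1/(100m^2)$. Then there are a number $u$ and a set $H$ of size $h=2m\lceil e^{10^4m^2}\rceil$ such that the rejection probability lies in $[u,u+0.05]$ for all disjoint $S,T\subseteq H$.

*Proof.* A *word* is a sequence of $m$ letters $\mathtt A$ and $m$ letters $\mathtt B$. It specifies how to deal a sorted $2m$-set to the two curators.

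Put $K=100m^2$. Color each $2m$-set by its rejection probabilities under all words, rounded down to multiples of $1/K$. There are at most $q=(K+1)^{4^m}$ colors, and $3hq\log q\le2^{2^{O(m)}}$. For large $C_0$, T4 gives a set $H$ of size $h$ on which the color is constant. On $H$, the rejection probability under a word $w$ lies in $[\psi(w),\psi(w)+1/K]$ for some function $\psi$.

Consider $w=w_1\mathtt{AB}w_2$ and $w'=w_1\mathtt{BA}w_2$. Deal the smallest $|w_1|$ elements of $H$ according to $w_1$, and the largest $|w_2|$ according to $w_2$. Each curator's last element ranges over the remaining $M=h-2m+2\ge e^{10^4m^2}$ points.

Apply Lemma 4.2 with $A=B=1$, numbering these points first upward and then downward. It gives
$$|\psi(w)-\psi(w')|\le\frac1K+2\delta+\frac{90}{\ln M}\le\frac{0.04}{m^2}.$$
Any two words are joined by at most $m^2$ such exchanges. So $\psi$ varies by at most $0.04$, and rounding adds at most $0.01$. ∎

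*Proof of (i).* Suppose $\log^*N\ge2n+\log^*n+C_0$. Apply Lemma A.1 with $m=n$, letting each curator run the test on its set in uniformly random order.

For the null, let $P=Q$ be uniform on $H$. For the alternative, let $P$ and $Q$ be uniform on the lower and upper halves of $H$, so that $\theta=1$. In both cases all $2n$ rows are distinct, except with probability at most $2n^2/h\le0.01$. When they are distinct, they form disjoint subsets of $H$ in random order.

The power therefore exceeds the type I error by at most $0.07$, a contradiction. Hence $\log^*N<2n+\log^*n+C_0$.

*Proof of (ii).* Comparing $([0],[0])$ with $([0],[1])$ gives $e^{\epsilon n}\ge16$, so we may assume $N$ is large. Put $m=\lfloor\frac13\log^*N\rfloor$, and suppose $n\le\sqrt m/(20\epsilon)$.

Given an $m$-set, let each curator draw $n$ i.i.d. uniform rows from it and run the test. By Lemma 2.2, this protocol is $\epsilon'$-private under replacement of one element, where
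$$\epsilon'=\frac{2\epsilon n}m\le\frac1{10\sqrt m}.$$
Take $H$ and $u$ from Lemma A.1. Split $H$ into $m$ equal parts, and draw $s_a,t_a$ independently and uniformly from part $a$. Alice receives $S=\{s_1,\dots,s_m\}$. If Bob also receives $S$, then $H_0$ holds and the rejection probability is at most $0.05$.

Replace Bob's $s_a$ by $t_a$, one index at a time. To bound the effect of one step, fix all other elements and apply (2) with $i,j$ ranging over part $a$. Privacy gives $|f_t-1|,|g_t-1|\le e^{\epsilon'}-1\le2\epsilon'$. Since $f_t$ and $g_t$ have average 1, the rejection probability changes by
$$\Big|\sum_{t\text{ rejecting}}w_t\,\mathbb E_i\big[(f_t(i)-1)(g_t(i)-1)\big]\Big|\le4\epsilon'^2.$$

After all $m$ steps, the rejection probability is at most $0.05+4m\epsilon'^2\le0.09$. The two sets are now disjoint except with probability $m^2/h\le0.01$, so $u\le0.10$.

By Lemma A.1, the test rejects with probability at most $0.15$ on every disjoint pair $S,T\subseteq H$. Taking $S$ entirely below $T$ gives an alternative with $\theta=1$ and power at most $0.15$, a contradiction. ∎
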